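# Ancillary Statistics and the Check on the Prior for the Constrained Multinomial

Claude

*Autonomous unpublished manuscript*

**Abstract:** A multinomial model with rational polynomial constraints is shown to have a nonconstant ancillary statistic, at some sample size, if and only if the constraints have no solution in algebraic integers. When there are enough cells in general position, the same criterion holds for ancillaries that are functions of the counts. These results determine when the check for prior-data conflict is consistent. Without conditioning, it is consistent only for log-linear models with an integer design matrix. For any other rational model, conditioning on an ancillary can make it consistent exactly when the model is algebraic and the arithmetic criterion holds. Applications are made to quantum state estimation and to the Zipf-Mandelbrot family.

## 1 Introduction

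Let $x=(x_1,\dots,x_n)$ be an i.i.d. sample from $k+1$ cells, with vector of counts $T_n$. The vector $\theta$ of all $k+1$ cell probabilities lies in the open simplex $\Theta_k$, and a constrained model restricts it to a subset $\Theta$. Here $\Theta$ is always a connected, embedded, real analytic submanifold of dimension $d\ge1$, so any boundary created by inequality constraints is discarded. The minimal sufficient statistic (mss) is denoted by $S_n$. A prior $\Pi$ on $\Theta$ gives a prior predictive measure $M$ for $x$ and a prior predictive probability function $m_n$ for $S_n$.

Evans and Moshonov (2006) assign different parts of the data to different checks. Variation whose distribution is free of $\theta$ is used to check the model, while the prior is checked by

$$p_n=M\big(m_n(S_n)\le m_n(S_n(x))\big).\tag{1}$$

An ancillary $U_n$ says nothing about the prior, so when one is available (1) is replaced by

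$$p_n^U=M\big(m_n(S_n)\le m_n(S_n(x))\mid U_n=U_n(x)\big).\tag{2}$$

They take $U_n$ to be a function of $S_n$. Since (2) makes sense for any ancillary, both kinds are considered here. An *ancillary* always means a nonrandomized statistic whose distribution is exactly the same for all $\theta\in\Theta$.

Such a check is justified by showing that it converges to a measure of how far the true value lies in the tails of the prior. Evans and Jang (2011) proved this for continuous prior predictives, under conditions, and for the binomial. Englert, Evans, Jang, Ng, Nott and Seah (2018) proved it for the multinomial when the prior has a bounded, almost everywhere continuous density on $\Theta_k$ with null level sets. Their theorem needs $d=k$, so it does not reach the cross-hairs, Pauli and Zipf-Mandelbrot models that are among their examples. Nott, Wang, Evans and Englert (2020) discuss the limit of a different check, based on divergences.

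It turns out that (1) typically has a random limit when $d<k$. Everything then depends on which ancillaries exist. That question goes back to Fisher (1936), and Kagan and Malinovsky (2013) pose the general problem of describing the ancillary functions of an incomplete sufficient statistic. See also Ghosh, Reid and Fraser (2010). The familiar multinomial examples, as in Basu (1964), arise from sums of cell probabilities that are constant. Wijsman (1958) used polynomial constraints to construct similar tests in exponential families, and McCormack (2025) characterized the multinomial hypotheses that have unbiased tests. These tests are randomized. The usual way of removing randomization, due to Dvoretzky, Wald and Wolfowitz (1951), requires distributions without atoms. On a finite sample space there is an arithmetic obstruction. The main result of this paper identifies the obstruction and shows that it is the only one.

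Several ideas in the proofs are borrowed. The randomized construction combines Wijsman's idea with the equation of Stein (1972). Rounding the coefficients of a polynomial to obtain an event is standard for Bernoulli factories, see Nacu and Peres (2005). Finding an ancillary function of the counts resembles the existence problem for designs in Kuperberg, Lovett and Peled (2017), where short integer relations also play a central role. Their theorem needs a transitive symmetry group and bounded entries, and neither is available here. We use instead the absorbing method of Rödl, Ruciński and Szemerédi (2006), the counting argument of Erdős (1956) for distinct subset sums, and rounding in the manner of Beck and Fiala (1981).

Section 2 gives the existence theorems for ancillaries. Section 3 gives the limit of (1) and determines when (2) can be consistent. The proofs are in the Appendix.

## 2 Checking the Model

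Besides $d$, two other dimensions are relevant. Let $I$ be the ideal generated by the real forms, that is, homogeneous polynomials in $\theta_1,\dots,\theta_{k+1}$, that vanish on $\Theta$. Let $a$ be the dimension of the complex projective variety defined by $I$. This variety is irreducible because $\Theta$ is connected and analytic.

Next, consider the lattice of integer vectors $z$ with $\sum z_i=0$ for which $\prod\theta_i^{z_i}$ is constant on $\Theta$, and write its rank as $k-r$. Two count vectors have proportional likelihoods iff their difference is in this lattice. So $S_n=AT_n$, where $A$ is an $r\times(k+1)$ integer matrix whose rows, together with $(1,\dots,1)$, span the orthogonal complement of the lattice. We have

$$d\le a\le r\le k.$$

The model is called *algebraic* when $d=a$. It is called *toric* when $d=r$, and it is then an open subset of a log-linear model with an integer design matrix. The counts are minimal sufficient when $r=k$.

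Two conditions will be used.

**(A1)** The ideal $I$ is generated by forms with rational coefficients and degree at most $e$, where $e\ge1$.

Under (A1), let $g_1,\dots,g_s$ be integer forms that give a basis for the forms of degree $e$ in $I$, with $s=0$ allowed. The *constraint equations* are

$$g_1(\theta)=\cdots=g_s(\theta)=0,\qquad\theta_1+\cdots+\theta_{k+1}=1.\tag{3}$$

**(A2)** The cells can be partitioned into groups $G_1,\dots,G_w$, with $w\ge9a+2e+12$, so that for each $l$ the only complex solution of $g_1=\cdots=g_s=0$ with $\theta_i=0$ for all $i\in G_l$ is $\theta=0$.

For a model in general position any $a+1$ cells can serve as a group, and (A2) then only requires that there be enough cells. Recall that an algebraic integer is a complex root of a monic polynomial with integer coefficients.

**Theorem 1.** *Under (A1) the following are equivalent.*

*(i) There is a nonconstant ancillary for some $n$.*

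*(ii) Some polynomial with integer coefficients is constant on $\Theta$, with a value that is not an integer.*

*(iii) The equations (3) have no solution in algebraic integers.*

*(iv) There is a nonconstant ancillary for every sufficiently large $n$.*

*If (A2) also holds, these are equivalent to the following.*

*(v) There is a nonconstant ancillary function of $T_n$ for every sufficiently large $n$.*

Part (v) is the most difficult. It asserts that a proper, nonempty subset of the terms of the multinomial expansion has a sum that is exactly constant on $\Theta$, although no symmetry is assumed.

To be useful, an ancillary must also measure lack of fit. For $\theta\in\Theta$, with operations on vectors taken coordinatewise, put

$$Z_n=\frac{T_n-n\theta}{\sqrt{n\theta}},\qquad\mathcal T_\theta=\{\dot\theta/\sqrt\theta:\dot\theta\text{ is tangent to }\Theta\text{ at }\theta\}.$$

Let $\mathcal S_\theta$ consist of the vectors with coordinates $\sqrt{\theta_i}\,(c_i-c^t\theta)$, where $c$ is in the row space of $A$. This space has dimension $r$. It contains $\mathcal T_\theta$, as is seen by differentiating the constant functions $\sum z_i\log\theta_i$. Let $W_n$ be the squared length of the projection of $Z_n$ on the orthogonal complement of $\mathcal T_\theta$ in $\mathcal S_\theta$.

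Under $P_\theta$, the variable $W_n$ is asymptotically chi-squared$(r-d)$. It is the lack of fit that remains in the mss. When $r=k$ it equals Pearson's goodness-of-fit statistic up to $o_P(1)$.

**Theorem 2.** *Suppose the model is algebraic, (A1) holds and (3) has no solution in algebraic integers. Then there are ancillaries $U_n$ such that $U_n-W_n\to0$ in $P_\theta$-probability for every $\theta$ outside a proper analytic subset of $\Theta$. If (A2) holds, $U_n$ can be taken to be a function of $T_n$.*

So when $r=k$ the model has an exact, nonrandomized goodness-of-fit test which, by contiguity, has the same limiting local power as Pearson's test.

**Example 1.** *Quantum state estimation.*

The cross-hairs model has the constraint $\theta_1+\theta_2=1/2$ on four cells. The Pauli model has $\theta_1+\theta_2=\theta_3+\theta_4=1/3$ on six cells. In both, (ii) is evident and the totals for the pairs of detectors are ancillary.

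For a pure qubit under the tetrahedron measurement, the constraint is $\theta_1^2+\cdots+\theta_4^2=1/3$. Again (ii) holds, and the event $x_1=x_2$ is ancillary. By Theorem 2 this is enough to give an exactly ancillary version of Pearson's statistic.

More generally, let $\theta_i=\operatorname{tr}(\rho E_i)$, where $\rho$ ranges over the density matrices of full rank and the $E_i$ have rational real and imaginary parts. Then $a=d$ and $e=1$. Condition (A2) holds when the detectors can be split into $9d+14$ informationally complete groups.

**Example 2.** *Lines through the uniform distribution.*

Let $\theta_i=1/(k+1)+b_iu$, where $u$ is the parameter and the $b_i$ are distinct integers with sum 0 and greatest common divisor 1. Here $d=a=e=1$ and $r=k$. Since

$$b_j\theta_i-b_i\theta_j=(b_j-b_i)/(k+1),$$

condition (ii) holds unless the $b_i$ are all congruent modulo $k+1$. If they are all congruent, choose an integer $c$ with $b_1c\equiv-1$ modulo $k+1$. Then $u=c/(k+1)$ gives an integer solution of (3).

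So the direction $(1,4,-5)$ admits no nonconstant ancillary at any sample size, while $(1,5,-6)$ admits one for all large $n$. With at least 46 cells (A2) holds. Whenever the $b_i$ are not all congruent, there are then nonconstant ancillary functions of the mss for all large $n$, even if no proper sum of cell probabilities is constant.

**Example 3.** *Models that approach a vertex.*

Suppose the closure of $\Theta$ contains a vertex of the simplex. At the vertex every event has probability 0 or 1, so there is no nonconstant ancillary. This is the simplest kind of integer solution, and it occurs for marginal homogeneity in a square table.

## 3 Checking the Prior

Put $\Sigma_\theta=\operatorname{diag}(\theta)-\theta\theta^t$. Let $\mu$ be the measure on $\Theta$ with density $\det(A\Sigma_\theta A^t)^{1/2}$ with respect to the volume measure of the Fisher metric. For a toric model $\mu$ is Lebesgue measure in the mean parameter $A\theta$. In particular, when $d=k$ it is a multiple of ordinary volume on $\Theta_k$.

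Suppose $\Pi$ has a density $\pi$ with respect to $\mu$. No boundedness or continuity is required, but the following condition is retained from Englert et al. (2018).

**(A3)** Every level set of $\pi$ has prior probability 0.

A check is called *consistent* if, for $\Pi$-almost every $\theta^{\rm true}$, it converges in probability to $\Pi(\pi(\theta)\le\pi(\theta^{\rm true}))$. Note that this number is positive for almost every $\theta^{\rm true}$.

**Theorem 3.** *Let $W\sim\text{chi-squared}(r-d)$, with $W=0$ when $r=d$, be independent of $\theta\sim\Pi$. Put $G(z)=\Pr(-2\log\pi(\theta)+W\ge z)$. If $d<r$ or (A3) holds, then for $\Pi$-almost every $\theta^{\rm true}$,*

$$p_n\to G(-2\log\pi(\theta^{\rm true})+W)\quad\text{in distribution}.$$

*When $d<r$ the limit has a continuous distribution. So, under (A3), the check (1) is consistent iff the model is toric.*

When $d<r$, the check (1) therefore mixes the assessment of the prior with a goodness-of-fit test, however much data is collected. Conditioning is meant to separate the two, and the next result says when it can.

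**Theorem 4.** *(i) Suppose $d<a$. For any sequence of ancillaries and $\Pi$-almost every $\theta^{\rm true}$, the check (2) does not converge in probability to a positive constant. In particular, it is not consistent.*

*(ii) Suppose $d=a<r$ and that (A1) and (A3) hold. Some sequence of ancillaries makes (2) consistent iff (3) has no solution in algebraic integers. In that case a single sequence of maximal ancillaries works for all priors satisfying (A3). If also $r=k$ and (A2) holds, the sequence can instead be chosen among the maximal ancillary functions of the mss.*

Together, Theorems 3 and 4 decide for every model satisfying (A1) whether a consistent check of the form (2) exists.

**Example 4.** *The Zipf-Mandelbrot family.*

Let $\theta_i\propto(\alpha+i)^{-\beta}$, with $\alpha>-1$, $\beta>0$ and $k\ge3$. For transcendental $\alpha$, the products $\prod(\alpha+i)^{t_i}$ are distinct for distinct count vectors $t$. The corresponding likelihoods are then linearly independent functions of $\beta$. Hence $a=r=k$ while $d=2$, and no version of (2) is consistent.

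Zipf's law, where $\alpha=0$, is a full one-parameter exponential family. Its mss $\sum T_{n,i}\log i$, however, determines the exponent of each prime in $\prod i^{T_{n,i}}$. So $r$ is the number of primes not exceeding $k+1$. Likelihoods for distinct values of the mss are again linearly independent, which gives $a=r$. The check is therefore inconsistent as soon as there are three cells, although the mss is complete. A related effect of irrational coefficients on unbiased tests appears in McCormack (2025).

The table summarizes the examples. The last two rows have 18 cells, as do the fly diversity data in Englert et al. (2018).

| Model | $d$ | $a$ | $r$ | Nonconstant ancillary | Consistent check |
|---|---|---|---|---|---|
| Ordered probabilities | $k$ | $k$ | $k$ | no | (1) |
| Cross-hairs | 2 | 2 | 3 | yes | (2) only |
| Pauli | 3 | 3 | 5 | yes | (2) only |
| Tetrahedron, pure states | 2 | 2 | 3 | yes | (2) only |
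| Marginal homogeneity, $3\times3$ | 6 | 6 | 8 | no | neither |
| Zipf | 1 | 7 | 7 | no | neither |
| Zipf-Mandelbrot | 2 | 17 | 17 | no | neither |

## 4 Conclusions

For a multinomial with rational constraints, the existence of ancillaries is decided by the algebraic integer solutions of the constraints. For an algebraic model, a single nonconstant ancillary already guarantees enough of them to separate the check on the model from the check on the prior. For a model that is not algebraic, exact conditioning cannot achieve this separation and the check has to be changed. By Lemma 9, one consistent choice is to replace $m_n(S_n)$ in (1) by $m_n(S_n)\exp(\hat W_n/2)$, where $\hat W_n$ is any statistic with $\hat W_n-W_n\to0$ in probability.

Theorems 1 and 2 are existence results and do not give practical algorithms. The constants in (A2) have not been optimized. Algebraic models with irrational coefficients remain open, as does the existence of ancillary functions of the mss when (A2) fails or $r<k$.

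## Appendix

For a vector $u$ of nonnegative integers put $|u|=\sum u_i$ and $\theta^u=\prod\theta_i^{u_i}$. Let $D_n$ be the set of count vectors with total $n$, and for $t\in D_n$ let $v_t=\binom nt\theta^t$ be the multinomial probability. Put $\sigma=\sum\theta_i$, $(n)_J=n(n-1)\cdots(n-J+1)$ and $(t)_u=\prod(t_i)_{u_i}$. Cancelling factorials gives

$$(b+u)_u\,v_{b+u}=(n)_J\,\theta^uv_b,\qquad u\in D_J,\ b\in D_{n-J}.\tag{4}$$

Let $R_n$ be the space of functions on $\Theta$ spanned by the $v_t$ with $t\in D_n$. It contains the constants, and $\dim R_n=O(n^a)$ by Hilbert's theorem. Throughout, $n$ is sufficiently large and $C$ denotes a constant that is independent of $n$ and may change from line to line.

Call $\theta\in\Theta$ *regular* if the gradients at $\theta$ of the elements of $I$ span a space of dimension $k-a$. These are the nonsingular points of the variety that lie in $\Theta$, so the remaining points form a proper analytic subset of $\Theta$. Near a regular point, the zeros of $I$ in $\Theta_k$ form a manifold of dimension $a$.

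Condition (A1) is assumed in Lemmas 1 to 8. We use the local-global principle of Rumely (1986) in the following form, see Moret-Bailly (1989).

*Let $\mathcal A$ be a finitely generated integral domain of characteristic 0. If $\mathcal A\otimes\overline{\mathbb Q}$ is an integral domain and no prime number is a unit of $\mathcal A$, then there is a homomorphism from $\mathcal A$ to the ring of algebraic integers.*

**Lemma 1.** *Conditions (ii) and (iii) of Theorem 1 are equivalent. When they hold, there are a prime $p$ and an integer form $Q$ with $Q=1/p$ on $\Theta$.*

**Proof:** Any polynomial can be made homogeneous, without changing its values on $\Theta$, by multiplying its terms by powers of $\sigma$. So the polynomials vanishing on $\Theta$ form the ideal $(g_1,\dots,g_s,\sigma-1)$.

Suppose an integer polynomial $F$ equals $c\notin\mathbb Z$ on $\Theta$. The ideal has a rational basis and does not contain 1, so some rational linear functional annihilates it and sends 1 to 1. Applying this functional to $F-c$ shows that $c$ is rational. A solution of (3) in algebraic integers would make $c$ an algebraic integer, which is impossible. So (iii) holds. If $p$ divides the denominator of $c$, an integer combination of $F$ and 1 equals $1/p$ on $\Theta$, and homogenizing it gives $Q$.

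Now suppose (ii) fails. Let $\mathcal A$ be the ring of functions on $\Theta$ generated by the $\theta_i$, so that no prime is a unit of $\mathcal A$. By (A1), $\mathcal A\otimes\mathbb C$ is the ring of complex polynomial functions on $\Theta$. This is an integral domain because $\Theta$ is connected and analytic. The images of the $\theta_i$ under Rumely's homomorphism solve (3), so (iii) fails. ∎

Fix $q\ge1$, $\epsilon>0$ and a probability vector $(\alpha_0,\dots,\alpha_q)$. A *fractional partition* consists, for each large $n$, of functions $f_0,\dots,f_q:D_n\to[\epsilon,1]$ with sum 1 that satisfy polynomial identities

$$\sum_{t\in D_n}f_j(t)v_t=\alpha_j\sigma^n+\sum_ig_iH_{ij},\tag{5}$$

where the $H_{ij}$ are real forms of degree $n-e$ vanishing at the vertices of the simplex. It is thus a randomized ancillary. The randomization is removed first by using the order of the observations, and then by using the counts alone.

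**Lemma 2.** *Suppose (ii) holds. Let a fractional partition, maps $u_n:D_n\to\{0,\dots,q\}$ and $\eta>0$ be given. For all large $n$ there is an ancillary $U$ with values in $\{0,\dots,q\}$ such that, for all $j$ and all $\theta\in\Theta$,*

$$|P_\theta(U=j)-\alpha_j|\le\eta,\qquad P_\theta(U=u_n(T_n))\ge E_\theta f_{u_n(T_n)}(T_n)-\eta.\tag{6}$$

**Proof:** Let $Q_0$ be the product of the forms $Q-Q(\omega)\sigma^{\deg Q}$ over the vertices $\omega$. This integer form vanishes at every vertex and is a nonzero rational constant on $\Theta$. Taking integer multiples of $Q_0Q^i$ for a fixed large $i$ gives integer forms $Q_1,\dots,Q_q$, of a common degree $e'$, that vanish at the vertices and have constant rational values $\beta_j$ on $\Theta$ with

$$|\beta_j-\alpha_j|<\min(\epsilon,\eta)/(2q).$$

Let $b_j\ge2$ be the denominator of $\beta_j$. With $\lfloor\cdot\rfloor$ applied to each coefficient, put

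$$F_j=Q_j\sigma^{n-e'}-b_j(Q_j-\beta_j\sigma^{e'})\lfloor\sigma^{n-e'}/b_j\rfloor+\sum_ig_i\lfloor H_{ij}\rfloor.$$

This integer form equals $\beta_j$ on $\Theta$ and vanishes at the vertices. Removing the floors changes each coefficient by $O(1)$ and gives $\sum_t(f_j(t)+\beta_j-\alpha_j)v_t$.

Unless $t/n$ is a vertex, $\binom nt\ge n$. So the coefficient of $\theta^t$ in $F_j$ is

$$c_j(t)=\binom nt\big(f_j(t)+\beta_j-\alpha_j+O(1/n)\big),$$

while $c_j(t)=0$ at the vertices. The $c_j(t)$ are therefore nonnegative integers with sum at most $\binom nt$. Among the samples with counts $t$, set $U=j$ on $c_j(t)$ of them, for $j=1,\dots,q$, and set $U=0$ on the rest. Then $U$ is ancillary.

Since $Q=1/p$ on the closure of $\Theta$, that closure contains no vertex. So the probability that $T_n/n$ is a vertex tends to 0 uniformly on $\Theta$, and (6) follows. ∎

For $X\subset D_n$ let $\Lambda(X)\subset R_n$ be the group of integer combinations of the $v_t$ with $t\in X$. A *relation on $X$* is a vector $z\in\mathbb R^X$ with $\sum z_tv_t=0$ on $\Theta$. Writing $g_i=\sum_ug_{iu}\theta^u$, identity (4) gives the *elementary relations*

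$$\sum_{u\in D_e}g_{iu}(b+u)_u\,v_{b+u}=0,\qquad b\in D_{n-e}.$$

These have integer coefficients, and their $\ell_1$ norms are bounded by an integer $\lambda_n=O(n^e)$.

A set is *dissociated* if it has no nonzero relation with coefficients in $\{0,\pm1\}$. If $B$ is a maximal dissociated subset of $X$, then every $v_t$ with $t\in X$ is a combination of the $v_b$, $b\in B$, with coefficients in $\{0,\pm1\}$.

**Lemma 3.** *There is an integer $K=O(n^{a+1})$ that bounds both $\dim R_n$ and the size of every dissociated set.*

**Proof:** Choose integer linear forms $\ell_0,\dots,\ell_a$ with no common zero on the projective variety. By the Nullstellensatz there are positive integers $c_1,C_1$ such that, for each $u\in D_{c_1}$, we have $C_1\theta^u=\sum_i\ell_iF_{ui}$ on $\Theta$, where the $F_{ui}$ are integer forms of degree $c_1-1$.

Apply this $n-c_1$ times. For $t\in D_n$, it expresses $C_1^{n-c_1}\theta^t$ as an integer combination of the $O(n^a)$ functions $\ell^\beta\theta^u$ with $|\beta|=n-c_1$ and $|u|=c_1$, with coefficients bounded by $C^n$. Since $\sum_t\binom nt=(k+1)^n$, the subset sums of the $v_t$ give at most $\exp(O(n^{a+1}))$ different functions. A dissociated set $B$ has $2^{\#B}$ different subset sums, and the bound follows. ∎

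Condition (A2) is assumed in Lemmas 4 to 7. Let $\phi(t)\in\mathbb N_0^w$ be the vector of group totals of $t$, and put $\kappa=w-1-a$. Call $E\subset D_n$ *thin* if $\phi$ takes at most $n^{\kappa/2-1/4}$ values on $E$.

By (A2) and the Nullstellensatz, there are positive integers $c_0,C_0$ such that, for each $l$ and each $u\in D_{c_0}$,

$$C_0\theta^u=\sum_{u'\in D_{c_0},\ \phi_l(u')\ge1}z_{u'}\theta^{u'}\quad\text{on }\Theta,\tag{7}$$

with integers $z_{u'}$. Apply (7) repeatedly, each time setting aside one factor from the chosen group. For $u\in D_J$ and $\mathbf j\in\mathbb N_0^w$ with $|\mathbf j|\le J-c_0$, this gives

$$C_0^J\theta^u=\sum_{u'\in D_J,\ \phi(u')\ge\mathbf j}z_{u'}\theta^{u'}\quad\text{on }\Theta,\tag{8}$$

again with integer coefficients.

For a constant $c$, let $\mathcal J=\{\mathbf j\in\mathbb N_0^w:|\mathbf j|=n-c\}$. The *block* with index $\mathbf j$ is $X_{\mathbf j}=\{t\in D_n:\phi(t)\ge\mathbf j\}$. The blocks cover $D_n$, each point lies in $O(1)$ blocks, and $\phi$ takes $O(1)$ values on each block. Two indices are *adjacent* if they differ by moving one unit from one coordinate to another.

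**Lemma 4.** *For a sufficiently large constant $c$ the following hold.*

*(i) If $X$ is the union of the blocks indexed by a connected subset of $\mathcal J$, then the relations on $X$ are spanned by the elementary relations supported in $X$.*

*(ii) If $b$ indices are deleted from $\mathcal J$, where $nb=o(n^{w-1})$, then one component of the remainder contains all but $O(nb)$ indices.*

**Proof:** (i) Let $\mathfrak a^{\mathbf j}$ be the ideal generated by the monomials $\theta^u$ with $\phi(u)=\mathbf j$. The graded algebra $\bigoplus_{\mathbf j\in\mathbb N_0^w}\mathfrak a^{\mathbf j}$ is finitely generated and hence Noetherian. Its ideal $\bigoplus_{\mathbf j}(I\cap\mathfrak a^{\mathbf j})$ is therefore generated by finitely many forms $F_\nu\in I\cap\mathfrak a^{\mathbf j_\nu}$. Take $c>c_0+e+\max_\nu\deg F_\nu$.

A relation on $X_{\mathbf j}$ corresponds to a form of degree $n$ in $I\cap\mathfrak a^{\mathbf j}$. This form is a linear combination of terms $F_\nu\theta^u\theta^{u'}$ with

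$$\phi(u)=\mathbf j-\mathbf j_\nu,\qquad|u'|=c+|\mathbf j_\nu|-\deg F_\nu\ge|\mathbf j_\nu|+c_0.$$

By (8), $\theta^{u'}\in I+\mathfrak a^{\mathbf j_\nu}$. Since $F_\nu$ belongs to both of these ideals, each term lies in the product $I\mathfrak a^{\mathbf j}$. In degree $n$ this product is spanned by the $g_i\theta^b$ with $\phi(b)\ge\mathbf j$, because $c\ge e$. These correspond to elementary relations supported in $X_{\mathbf j}$, which proves (i) for a single block.

For general $X$, let $y\in\mathbb R^X$ be orthogonal to all elementary relations supported in $X$. On each of the blocks, $y_t=\xi_{\mathbf j}(v_t)$ for some linear functional $\xi_{\mathbf j}$ on $R_n$. By (8), the $v_t$ in the intersection of two adjacent blocks span $R_n$. So the functionals all coincide, and $y$ is orthogonal to every relation on $X$.

(ii) Identify an index with its first $w-1$ coordinates. Join $\mathbf j$ to $\mathbf j'$ by first lowering, in turn, the coordinates that must decrease, and then raising the others in turn. This path stays in $\mathcal J$. At each of its points, all but at most one of the coordinates agree with the corresponding coordinate of $\mathbf j$ or of $\mathbf j'$. So a given index lies on $O(n^w)$ paths. Since $\#\mathcal J$ has order $n^{w-1}$, there is a $\mathbf j'$ for which only $O(nb)$ of the paths ending at $\mathbf j'$ meet a deleted index. ∎

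The next two lemmas show that a thin set can be avoided, first in integer combinations and then in real ones.

**Lemma 5.** *Suppose condition (ii) of Theorem 1 holds. There are positive numbers $\delta_n\to0$ such that the constant function $\delta_n$ belongs to $\Lambda(D_n\setminus E)$ for every thin $E$.*

**Proof:** Let $i=\lfloor n/\deg Q\rfloor$, and let $L$ be the least common multiple of the $\binom nt$. The integer form $Q^i\sigma^{n-i\deg Q}$ shows that $Lp^{-i}\in\Lambda(D_n)$. By Legendre's formula, the exponent $\nu$ of $p$ in $L$ is at most $k\log_pn$. Since $1\in\Lambda(D_n)$, it follows that $p^{\nu-i}\in\Lambda(D_n)$.

Put $J=\lfloor\sqrt n\rfloor$. We claim that $C_0^J(n)_Jv_t\in\Lambda(D_n\setminus E)$ for every $t\in D_n$. By Vandermonde's identity $(n)_J=\sum_{u\in D_J}\binom Ju(t)_u$, it is enough to consider $C_0^J(t)_uv_t$ with $u\le t$. Put $b=t-u$.

The number of $\mathbf j$ with $|\mathbf j|=J-c_0$ has order $n^{(w-1)/2}$. Each value of $\phi$ on $E$ is at least $\phi(b)+\mathbf j$ for only $O(1)$ of them. Since $E$ is thin, there is a $\mathbf j$ such that $b+u'\notin E$ whenever $u'\in D_J$ and $\phi(u')\ge\mathbf j$. By (4) and (8),

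$$C_0^J(t)_uv_t=\sum_{u'}z_{u'}(b+u')_{u'}\,v_{b+u'}\in\Lambda(D_n\setminus E),$$

which proves the claim.

Take $\delta_n=C_0^J(n)_Jp^{\nu-i}$. Its logarithm is $O(\sqrt n\log n)-i\log p$, which tends to $-\infty$. ∎

**Lemma 6.** *There are $\tau_n\to0$ such that the following hold for every thin $E$. First, $P_\theta(T_n\in E)\le\tau_n$ for all $\theta\in\Theta$. Second, any sum $\sum_{t\in E}z_tv_t$ with $|z_t|\le1$ equals, on $\Theta$, a sum $\sum_{t\notin E}z'_tv_t$ with $|z'_t|\le\tau_n$.*

**Proof:** Let $\xi$ be a nonzero linear functional on $R_n$. Put $y_t=\xi(v_t)$ and $Y_{\mathbf j}=\sum_{\phi(t)=\mathbf j}|y_t|$. We show that, with $C$ independent of $\xi$,

$$\max_{\mathbf j}Y_{\mathbf j}\le Cn^{-\kappa/2}\sum_t|y_t|.\tag{9}$$

This gives $\sum_{t\in E}|y_t|\le\tau_n\sum_{t\notin E}|y_t|$ with $\tau_n=O(n^{-1/4})$. The first assertion follows by taking $\xi$ to be evaluation at $\theta$, and the second follows from the separating hyperplane theorem.

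Let $\mathbf j$ attain the maximum in (9), and suppose that $j_l<\gamma n$ for some $l$. For each $t$ with $\phi(t)=\mathbf j$, choose a cell with count at least $n/(k+1)$. Let $u\in D_{c_0}$ be concentrated on that cell and put $b=t-u$. By (4) and (7),

$$C_0(t)_uy_t=\sum_{u'}z_{u'}(b+u')_{u'}\,y_{b+u'}.$$

Here $(t)_u\ge n^{c_0}/C$ and $(b+u')_{u'}\le(\gamma n+c_0)n^{c_0-1}$. Summing over $t$ gives $Y_{\mathbf j}\le C(\gamma+1/n)Y_{\mathbf j}$, with $C$ independent of $\gamma$. This is impossible for a small fixed $\gamma$, so $j_l\ge\gamma n$ for every $l$.

Now fix $t$ with $\phi(t)=\mathbf j$, and select from each group a cell with count at least $\gamma n/(k+1)$. Let $\mathbb L$ be the lattice of integer vectors with sum 0 that are supported on these $w$ cells, and let $\|\cdot\|$ be the maximum norm. For $s\in t+\mathbb L$ with $\|s-t\|<\sqrt n$, and for $0<\rho\le\sqrt n$, we claim that

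$$y_s^2\le C\rho^{-\kappa}\sum_{z\in\mathbb L,\ \|z\|\le\rho}y_{s+z}^2.\tag{10}$$

This is trivial for $\rho<1$. Otherwise, let $\mathcal B=\{z\in\mathbb L:\|z\|\le\rho/2\}$, which has at least $\rho^{w-1}/C$ elements. Define the matrix

$$\Xi_{z,z'}=\binom ns\,s^{z'-z}\,\xi(\theta^{s+z-z'}),\qquad z,z'\in\mathcal B,$$

where the product $s^{z'-z}$ is taken over the selected cells. Its diagonal entries equal $y_s$. Since $\binom n{s+z}=\binom nss^{-z}\exp(O(1))$ for $z\in\mathbb L$ with $\|z\|\le\sqrt n$, we also have $|\Xi_{z,z'}|\le C|y_{s+z-z'}|$.

Let $o$ equal $\lceil\rho\rceil$ on the selected cells and 0 elsewhere. The factorization $\theta^{s+z-z'}=\theta^{o+z}\theta^{s-o-z'}$ shows that $\operatorname{rank}\Xi\le\dim R_{|o|}\le C\rho^a$. As in Alon (2009), we use the inequality

$$(\operatorname{tr}\Xi)^2\le\operatorname{rank}(\Xi)\sum_{z,z'}\Xi_{z,z'}^2.$$

It bounds $(\#\mathcal B)^2y_s^2$ by $C\rho^a\,\#\mathcal B$ times the sum in (10), and this proves (10).

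To pass from squares to absolute values we use a device familiar from mean value inequalities, compare Li and Schoen (1984). Among the $s$ allowed in (10), choose one that maximizes $(\sqrt n-\|s-t\|)^\kappa|y_s|$, and put $2\rho=\sqrt n-\|s-t\|$. Then $|y_{s+z}|\le2^\kappa|y_s|$ for every $z$ in (10). Hence

$$n^{\kappa/2}|y_t|\le(2\rho)^\kappa|y_s|\le C\sum_{s'\in(t+\mathbb L)\cap D_n}|y_{s'}|.$$

There are $O(1)$ possible selections of cells. For each selection $\phi$ is injective on $\mathbb L$, so distinct $t$ with $\phi(t)=\mathbf j$ lie in distinct cosets of $\mathbb L$. Summing over $t$ gives (9). ∎

**Lemma 7.** *Under (A2), the ancillary in Lemma 2 can be taken to be a function of $T_n$.*

**Proof:** We partition $D_n$ into classes $0,\dots,q$. A thin set is reserved first, the fractional partition is rounded on the rest, and the reserved set is then used to cancel the rounding error. Put

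$$N_1=K(q+1+\lambda_n),\qquad N=2qKN_1=O(K^2n^e).$$

*Step 1. The reserved set.* Start with $X^{(0)}=D_n$. Given $X^{(i)}$, choose disjoint *layers* $B_1,\dots,B_N$, where $B_\nu$ is a maximal dissociated subset of $X^{(i)}\setminus(B_1\cup\dots\cup B_{\nu-1})$. Delete from $\mathcal J$, in addition to the indices already deleted, every index whose block meets a layer. Let $X^{(i+1)}$ be the union of the blocks in the largest remaining component.

In $K+1$ rounds, $O(K^2N)$ indices are deleted. By Lemma 4(ii), the number of indices outside the largest component is always

$$O(nK^2N)=O(n^{4a+e+5}).$$

By (A2) this is $o(n^{\kappa/2-1/4})$. So the sets $X^{(i)}$ decrease and have thin complements.

There is an $i\le K$ with $\Lambda(X^{(i+1)})=\Lambda(X^{(i)})$. Otherwise we could choose $t_i\in X^{(i)}$ with $v_{t_i}\notin\Lambda(X^{(i+1)})$ for $i=0,\dots,K$, and these $K+1$ points would be dissociated, contrary to Lemma 3.

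Fix such an $i$ and its layers. Put $X=X^{(i+1)}$ and $E=D_n\setminus X$, and let $B_0$ be a maximal dissociated subset of $X$. The layers are contained in $E$, but the $v_t$ belonging to them lie in $\Lambda(X)$. Also, for $b\in B_0$, the function $v_b$ is a $\{0,\pm1\}$ combination from every layer.

*Step 2. Switches.* Allot $N_1$ layers to each triple consisting of a class $j\in\{1,\dots,q\}$, a point $b\in B_0$ and a sign. In such a layer write

$$\pm v_b=\sum_{t\in B^+}v_t-\sum_{t\in B^-}v_t,$$

with $B^+$ and $B^-$ disjoint, and put $B^-$ in class $j$. Put all other points of $E$ in class 0.

*Switching* the layer means moving $B^-$ to class 0 and $B^+$ to class $j$. This adds $\pm v_b$ to the probability of class $j$ and affects no other class except 0. So any integer combination of the $v_b$, $b\in B_0$, with coefficients bounded by $N_1$, can be added to each of the classes $1,\dots,q$ separately. Let $V_j\in\Lambda(X)$ be the sum of the $v_t$ now in class $j$.

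*Step 3. Rounding.* For $j\ge1$ choose $\beta_j\in\delta_n\mathbb Z$ with $|\beta_j-\alpha_j|\le\delta_n$. By Lemma 5, $\beta_j\in\Lambda(X)$. By (5), on $\Theta$,

$$\beta_j-V_j=\sum_{t\in D_n}(f_j(t)+\beta_j-\alpha_j)v_t-V_j.$$

The coefficients on $E$ in this expression are bounded by 1. Lemma 6 therefore gives functions $f'_j$ on $X$ with

$$\beta_j-V_j=\sum_{t\in X}f'_j(t)v_t,\qquad|f'_j-f_j|\le\delta_n+\tau_n.$$

Put $f'_0=1-\sum_{j\ge1}f'_j$. Since every $f_j\ge\epsilon$, each $f'(t)$ is a probability vector.

Consider all maps $f''$ from $X$ to probability vectors that give the same elements of $R_n$ as $f'$ does for the $q+1$ sums

$$\sum_{t\in X}f''_j(t)v_t\quad(j=1,\dots,q),\qquad\sum_{t\in X}f''_{u_n(t)}(t)v_t.$$

These maps form a nonempty polytope, and the requirement amounts to at most $(q+1)K$ linear equations. Take an extreme point $f''$, and let $F$ be the set of $t$ at which $f''(t)$ is not a point mass. Each point of $F$ supplies an independent direction in which $f''$ can be moved both ways, so $\#F\le(q+1)K$.

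Put each $t\in X\setminus F$ in the class indicated by $f''(t)$, and put $F$ in class 0. For $j\ge1$, the probability of class $j$ is now $\beta_j-\Delta_j$, where

$$\Delta_j=\sum_{t\in F}f''_j(t)v_t.$$

Since $\beta_j$ and $V_j$ belong to $\Lambda(X)$, so does $\Delta_j$.

*Step 4. Cancelling the error.* Let $\psi:\mathbb R^X\to\mathbb R^{B_0}$ be the linear map that replaces each $v_t$ by a $\{0,\pm1\}$ combination from $B_0$ and is the identity on $\mathbb R^{B_0}$. It preserves both the function represented and the integrality of coefficients, and $\|\psi z\|_\infty\le\|z\|_1$. So $\Delta_j$ has an integer coefficient vector $z\in\mathbb Z^{B_0}$, and also a real coefficient vector $z'\in\mathbb R^{B_0}$ with $\|z'\|_\infty\le(q+1)K$.

By Lemma 4(i), the relations on $B_0$ are spanned by images under $\psi$ of elementary relations. They therefore have a basis $\rho_1,\dots,\rho_h$ of integer vectors, with $h\le K$ and $\|\rho_i\|_\infty\le\lambda_n$. Write $z-z'=\sum\gamma_i\rho_i$. Then $z-\sum\lfloor\gamma_i\rfloor\rho_i$ is an integer coefficient vector for $\Delta_j$, and its entries are bounded by $(q+1)K+K\lambda_n=N_1$.

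Use the switches to add $\Delta_j$ to class $j$ for each $j\ge1$. Class $j$ then has probability exactly $\beta_j$, so the class $U$ of $T_n$ is ancillary. Finally, the last of the sums preserved in Step 3 gives

$$P_\theta(U=u_n(T_n))\ge E_\theta f_{u_n(T_n)}(T_n)-P_\theta(T_n\in E\cup F)-q(\delta_n+\tau_n).$$

The set $E\cup F$ is thin, so (6) follows from Lemma 6. ∎

It remains to find a fractional partition that follows $W_n$.

**Lemma 8.** *Suppose $d=a<r$. Let $\mathcal K$ be a compact set of regular points, let $\eta>0$ and $q\ge1$, and put $\iota(z)=\min(\lfloor z/\eta\rfloor,q)$. There is a fractional partition such that $E_\theta f_{\iota(W_n)}(T_n)\ge1-\eta$ for all large $n$, uniformly in $\theta\in\mathcal K$.*

**Proof:** Let $Y$ be standard normal on $\mathbb R^{k-d}$, and let $W(Y)$ be the sum of squares of its first $r-d$ coordinates. Choose a smooth map $\tilde\varphi$ from $\mathbb R^{k-d}$ to probability vectors, with entries bounded below by some $2\epsilon>0$, such that $E\tilde\varphi_{\iota(W(Y))}(Y)>1-\eta/2$. Choose a smooth, compactly supported $\zeta$ with $0\le\zeta\le1$ and $E\zeta(Y)>1-\eta/2$. Put

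$$\alpha_j=\frac{E\,\zeta(Y)\tilde\varphi_j(Y)}{E\,\zeta(Y)},\qquad\varphi_j=(1-\zeta)\alpha_j+\zeta\tilde\varphi_j.$$

Then $E\varphi_{\iota(W(Y))}(Y)>1-\eta$, and $\varphi_j-\alpha_j$ has compact support and mean 0.

A smooth, compactly supported function with integral 0 is the divergence of a smooth, compactly supported vector field. Applying this to $\varphi_j-\alpha_j$ times the normal density gives such fields $\Phi_j$ with

$$y^t\Phi_j(y)-\operatorname{div}\Phi_j(y)=\varphi_j(y)-\alpha_j.\tag{11}$$

We may take $\Phi_0=-\sum_{j\ge1}\Phi_j$.

Near a regular point, let $g=\sum_ug_u\theta^u$ be a column of $k-d$ of the $g_i$ with independent gradients. On a small neighborhood in $\Theta_k$, choose a smooth matrix function $\Gamma$ with

$$\Gamma\,Dg\,\Sigma\,Dg^t\,\Gamma^t=\mathrm{Id}.$$

At points of $\Theta$, Euler's identity gives $Dg\,\theta=0$. So the rows of $\Gamma\,Dg\operatorname{diag}(\sqrt\theta)$ are an orthonormal basis for the vectors orthogonal to both $\sqrt\theta$ and $\mathcal T_\theta$. After shrinking the neighborhood and multiplying $\Gamma$ by a smooth orthogonal matrix, we may suppose that the first $r-d$ rows span the orthogonal complement of $\mathcal T_\theta$ in $\mathcal S_\theta$.

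For a smooth $\chi$ with compact support in this neighborhood, define

$$y(\omega)=\sqrt n\,\Gamma(\omega)g(\omega),\qquad h_j(\omega)=\sqrt n\,\chi(\omega)\Gamma(\omega)^t\Phi_j(y(\omega)),$$

with $h_j=0$ outside the neighborhood, and put

$$F_j(t)=\sum_{u\in D_e}\frac{(t)_u}{(n)_e}\,g_u^t\,h_j\Big(\frac{t-u}{n-e}\Big).$$

By (4),

$$\sum_{t\in D_n}F_j(t)v_t=g^t\sum_{b\in D_{n-e}}h_j\Big(\frac b{n-e}\Big)v_b.\tag{12}$$

Now let $\omega=t/n$. We have $(t)_u/(n)_e=\omega^u+O(1/n)$ and $(t-u)/(n-e)=\omega-(u-e\omega)/(n-e)$. Euler's identity also gives

$$\sum_u(u-e\omega)\,\omega^ug_u^t=\Sigma_\omega Dg^t.$$

Since $g=O(n^{-1/2})$ on the support of $h_j$, we have, uniformly,

$$h_j=O(n^{1/2}),\qquad Dh_j=n\chi\,\Gamma^tD\Phi_j(y)\,\Gamma\,Dg+O(n^{1/2}),\qquad D^2h_j=O(n^{3/2}).$$

Taylor's theorem and (11) now give, uniformly in $t$,

$$F_j(t)=g^th_j-n^{-1}\operatorname{tr}(Dh_j\,\Sigma_\omega Dg^t)+O(n^{-1/2})=\chi(\omega)\{\varphi_j(y(\omega))-\alpha_j\}+O(n^{-1/2}).$$

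Cover $\mathcal K$ by finitely many such neighborhoods, with functions $\chi_\nu\ge0$ whose sum is at most 1 everywhere and equals 1 near $\mathcal K$. Put $f_j=\alpha_j+\sum_\nu F_{j,\nu}$. These functions sum to 1, and they satisfy (5) by (12). Up to $O(n^{-1/2})$, $f_j$ is a convex combination of $\alpha_j$ and values of $\varphi_j$, so $f_j\ge\epsilon$.

Finally, let $\theta_n\to\theta$ in $\mathcal K$. Under $P_{\theta_n}$, the central limit theorem gives $(y_\nu(T_n/n),W_n)\to(Y,W(Y))$ in distribution, for each $\nu$ with $\chi_\nu(\theta)>0$. Hence

$$E_{\theta_n}f_{\iota(W_n)}(T_n)\to E\varphi_{\iota(W(Y))}(Y)>1-\eta,$$

and compactness gives the uniformity. ∎

**Proof of Theorem 1:** Every sample has positive probability. So the probability of one value of a nonconstant ancillary is an integer polynomial with a constant value in $(0,1)$, and (i) implies (ii). Lemma 1 shows that (ii) and (iii) are equivalent. Lemmas 2 and 7, with $q=1$, $f_0=f_1=1/2$ and $\eta=1/4$, show that (ii) implies (iv) and, under (A2), also (v). Each of (iv) and (v) implies (i). ∎

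**Proof of Theorem 2:** If $d=r$, take $U_n=0$. Otherwise fix $\mathcal K$ and $\eta$ as in Lemma 8, and choose $q$ so that a chi-squared$(r-d)$ variable exceeds $q\eta$ with probability less than $\eta$. Take the fractional partition of Lemma 8 and let $u_n(t)$ be an index that maximizes $f_j(t)$.

When $u_n(T_n)\ne\iota(W_n)$ we have $f_{\iota(W_n)}(T_n)\le1/2$, so this event has probability at most $2\eta$ on $\mathcal K$. Lemma 2, or Lemma 7 under (A2), gives an ancillary $U$ with $P_\theta(U\ne u_n(T_n))\le2\eta$ on $\mathcal K$. Therefore, for large $n$,

$$\sup_{\theta\in\mathcal K}P_\theta(|\eta U-W_n|>\eta)\le5\eta.$$

Let $\eta$ decrease to 0 and $\mathcal K$ increase to the set of regular points, both sufficiently slowly as $n\to\infty$, and put $U_n=\eta U$. ∎

For the check on the prior, write $\ell(\theta)=-2\log\pi(\theta)$. Neither (A1) nor (A2) is needed in the next lemma.

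**Lemma 9.** *There are constants $b_n$ such that, for $\Pi$-almost every $\theta$, under $P_\theta$,*

$$L_n:=-2\log m_n(S_n)-b_n=\ell(\theta)+W_n+o_P(1).\tag{13}$$

**Proof:** Let $\pi_F$ be the density of $\Pi$ with respect to Fisher volume, and let $\theta$ be a Lebesgue point of $\pi_F$ with $0<\pi_F(\theta)<\infty$. By sufficiency,

$$m_n(S_n)=P_\theta(S_n=s)\big|_{s=S_n}\int\prod_i(\theta'_i/\theta_i)^{T_{n,i}}\,\Pi(d\theta').$$

The statistic $S_n$ is a sum of i.i.d. lattice vectors with nonsingular covariance $A\Sigma_\theta A^t$, and the lattice does not depend on $\theta$. By the local central limit theorem for lattice distributions, see Bhattacharya and Ranga Rao (1976), the first factor is

$$C'n^{-r/2}\det(A\Sigma_\theta A^t)^{-1/2}\exp\big(-\|\mathrm{proj}_{\mathcal S_\theta}Z_n\|_2^2/2\big)(1+o_P(1)),$$

with $C'$ independent of $\theta$.

In the integral put $h=2\sqrt n(\sqrt{\theta'}-\sqrt\theta)$, so that $\sqrt n\,h^t\sqrt\theta=-\|h\|_2^2/4$. The logarithm of the integrand is

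$$2\sum_iT_{n,i}\log\Big(1+\frac{h_i}{2\sqrt{n\theta_i}}\Big).$$

This is always at most $h^tZ_n-\|h\|_2^2/4$. For bounded $h$ and $Z_n$ it equals $h^tZ_n-\|h\|_2^2/2+o(1)$, uniformly.

The map $\theta'\mapsto2\sqrt{\theta'}$ takes the Fisher metric to the Euclidean metric. Since $\theta$ is a Lebesgue point, the image of $n^{d/2}\Pi$ under $\theta'\mapsto h$ converges vaguely to $\pi_F(\theta)$ times Lebesgue measure on $\mathcal T_\theta$. It also gives mass at most $C\rho^d$ to $\{\|h\|_2\le\rho\}$, for all $\rho$ and $n$. The upper bound on the integrand therefore makes large $h$ negligible, and the integral is

$$C''n^{-d/2}\pi_F(\theta)\exp\big(\|\mathrm{proj}_{\mathcal T_\theta}Z_n\|_2^2/2\big)(1+o_P(1)),$$

with $C''$ independent of $\theta$. Multiplying the two factors gives (13). ∎

**Proof of Theorem 3:** By (13) and dominated convergence, $L_n$ converges in distribution under $M$ to $\ell(\theta)+W$. Under either hypothesis this limit has a continuous distribution, so $M(L_n\ge z)\to G(z)$ uniformly in $z$. Hence $p_n=G(L_n(x))+o(1)$, and (13) gives the stated limit.

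If $d<r$, then $G$ is strictly decreasing above the essential infimum of $\ell$. So the limit has a continuous distribution for almost every $\theta^{\rm true}$. If $d=r$, the limit equals $\Pi(\pi(\theta)\le\pi(\theta^{\rm true}))$. ∎

**Proof of Theorem 4:** Put $G_n(z\mid u)=M(L_n\ge z\mid U_n=u)$, so that $p_n^U=G_n(L_n\mid U_n)$.

(i) Let $\theta$ be a regular point at which (13) holds. Since $a>d$, the zeros of $I$ in $\Theta_k$ contain a smooth curve $\gamma$ with $\gamma(0)=\theta$ such that $\dot\gamma(0)/\sqrt\theta$ is a unit vector orthogonal to $\mathcal T_\theta$. This vector lies in $\mathcal S_\theta$, because the binomial equations that define $r$ belong to $I$.

For fixed $\lambda$ put $\theta_n=\gamma(\lambda/\sqrt n)$. The distributions of the sample under $\theta_n$ are contiguous to those under $\theta$. So (13), with $W_n$ computed at $\theta$, also holds under $P_{\theta_n}$. There $W_n$ is asymptotically noncentral chi-squared with noncentrality $\lambda^2$.

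The probability of each value of $U_n$ is a polynomial that is constant on $\Theta$, and hence on the curve. So $U_n$ has the same distribution under $P_{\theta_n}$ as under $M$. For $\eta>0$ and any $z$, Markov's inequality gives

$$P_{\theta_n}(p_n^U>\eta)\le P_{\theta_n}(L_n<z)+M(L_n\ge z)/\eta.$$

Since $L_n$ is tight under $M$, we can choose $z$, and then $\lambda$, so that the right side is eventually less than $1/2$. If $p_n^U$ converged under $P_\theta$ to a constant greater than $\eta$, contiguity would make the left side tend to 1. As $\eta$ is arbitrary, (i) follows.

(ii) If (3) has a solution in algebraic integers, every ancillary is constant by Theorem 1. Then (2) equals (1), which is inconsistent by Theorem 3.

Otherwise, let $\tilde U_n$ be given by Theorem 2, and let $U_n$ be any ancillary that determines $\tilde U_n$. The sample space is finite, so $U_n$ can be chosen to be maximal. Under (A2) it can instead be chosen to be maximal among the ancillary functions of $T_n$. By (13), $L_n-\tilde U_n\to\ell(\theta)$ in probability for almost every $\theta$, and hence also under the joint distribution of $(\theta,x)$.

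Under that joint distribution, put

$$\varepsilon_n(u)=\Pr\big(|L_n-\tilde U_n-\ell(\theta)|>\eta\mid U_n=u\big).$$

Then $E\varepsilon_n(U_n)\to0$. By ancillarity, this remains true when $U_n$ is generated from $\theta^{\rm true}$. Ancillarity also implies that the conditional distribution of $\theta$ given $U_n$ is $\Pi$.

Since $\tilde U_n$ is fixed by the conditioning, it can be subtracted from both sides of the inequality that defines $p_n^U$. So, with probability tending to 1 under $\theta^{\rm true}$,

$$\Pi\big(\ell(\theta)\ge\ell(\theta^{\rm true})+2\eta\big)-\varepsilon_n(U_n)\le p_n^U\le\Pi\big(\ell(\theta)\ge\ell(\theta^{\rm true})-2\eta\big)+\varepsilon_n(U_n).$$

Letting $\eta\to0$ and using (A3) proves consistency. ∎
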